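# Inferring mutual independence from partial dichotomic independence: sharp thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A pattern of mutual independence holds as soon as all the two-block (dichotomic) patterns that it entails hold. We determine how far this implication extends when the dichotomies hold only part of the time. We construct binary variables $X$ that, for every dichotomy, coincide with probability almost $1/2$ with variables independent across that dichotomy, yet almost never coincide with mutually independent variables. We then prove that $1/2$ is the exact threshold, and that it is the first of an infinite sequence. If the probability of coincidence, averaged over dichotomies, exceeds $2^{-(k+1)}$ by $\eta$, then $X$ matches a collection of mutually independent variables on all but $k$ coordinates with probability at least $\eta^{C\ln(k+2)}$. The constant $C$ depends neither on the number of variables nor on their alphabets. Examples show that every threshold is optimal and that the exponent must grow logarithmically with $k$.

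## 1 Introduction

Mutual independence of $X_1,\dots,X_n$ is the statement that their joint law $P$ factorizes completely,
$$P(x)=\prod_{i=1}^n P(x_i).$$
Dichotomic independence only asks for a factorization in two terms, one for a subset $a$ of the indices and one for its complement. Marrelec and Giron (2023, Theorem 2) showed that the finest pattern of mutual independence of $X$ is the intersection of its patterns of dichotomic independence, and based an inference procedure on this fact. The algorithm of Ryabko (2017) also proceeds by splitting sets of variables in two.

These results concern exact factorizations. We ask how much of the implication remains when each dichotomy holds only with some probability, say $0.6$ or $0.01$, and $n$ is arbitrarily large. Errors of that size cannot be added up over successive splits.

The closest results come from quantum information. Harrow and Montanaro (2013) proved that a unit vector that passes their *product test* with probability near 1 is near a product vector, uniformly in the number of factors. Soleimanifar and Wright (2022) sharpened the analysis, and Beckey et al. (2026) made it exact. These theorems apply to the vector $\sqrt P$. If the dichotomies hold with probability $\delta$, this vector passes the test with probability at least $\delta^4$ (Section 3.4). Since every vector with two factors passes with probability at least $1/2$, this argument requires $\delta>2^{-1/4}\approx0.84$. Bao et al. (2026) approximate the best product overlap using partitions with a bounded number of blocks, whereas we are restricted to two blocks.

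Another line of work derives approximate independence from conditioning or from entropy bounds (Raghavendra and Tan, 2012; Austin, 2020; Eldan, 2020; Arnese and Lacker, 2026). It controls covariances, low-dimensional marginals or the average fraction of mismatched coordinates. Here the number of mismatched coordinates must stay bounded as $n$ grows.

Our main result covers the whole range of $\delta$. Above $1/2$, dichotomies force partial mutual independence of all the variables. Above $1/4$, they force it up to one coordinate; above $1/8$, up to two; and so on (Theorem 2). None of these values can be lowered (Theorem 1), and the exponent in our bound has the right order of growth (Theorem 3). To our knowledge, the threshold $1/2$ was not known, nor was any conclusion uniform in $n$ below it.

Section 2 defines the quantities of interest and Section 3 states the results. Section 4 constructs the independent variables. Section 5 discusses what remains open. The longer proofs are in the appendices.

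## 2 Patterns of independence and agreement

We set the notations (Section 2.1) and then define what it means for a pattern to hold with a given probability (Section 2.2).

### 2.1 Notations

Let $N=[n]=\{1,\dots,n\}$. Let $X=(X_i)_{i\in N}$ take values in a product of finite sets and have law $P$. For $a\subseteq N$, we write $\bar a=N\setminus a$, $X_a=(X_i)_{i\in a}$, $P(x_a)=\Pr(X_a=x_a)$ and
$$P^a(x)=P(x_a)\,P(x_{\bar a}).$$
The letter $A$ stands for a uniformly random subset of $N$, independent of $X$. The number of coordinates on which $x$ and $y$ differ is $d(x,y)$. For an integer $k\ge0$, we set
$$\theta_k=2^{-(k+1)}.$$

We only consider the pattern $1\mid2\mid\dots\mid n$. This loses nothing: the alphabets are arbitrary, so the blocks of any other pattern can be treated as single variables.

### 2.2 Two measures of agreement

In the next two definitions, $Y$ takes values in the same set as $X$ and may be coupled with $X$ in any way.

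**Definition 1.** The *dichotomic agreement* $\delta_a(X)$ is the largest value of $\Pr(X=Y)$ over all $Y$ such that $Y_a$ and $Y_{\bar a}$ are independent. Its average over all $a\subseteq N$ is $\bar\delta(X)$.

**Definition 2.** The *mutual agreement* $\omega_k(X)$ is the largest value of $\Pr(d(X,Y)\le k)$ over all $Y$ with mutually independent components.

By maximal coupling,
$$\delta_a(X)=\max_Q\sum_x\min\{P(x),Q(x)\},$$
where $Q$ ranges over the laws that factorize across $a\mid\bar a$. The same formula gives $\omega_0(X)$ when $Q$ ranges over product laws. Thus $1-\delta_a$ and $1-\omega_0$ are the total variation distances from $P$ to the two hypotheses. The subsets $\emptyset$ and $N$ have $\delta_a=1$, so including them in the average only weakens the assumptions below.

In these terms, the theorem of Marrelec and Giron gives
$$\bar\delta(X)=1\quad\Longrightarrow\quad\omega_0(X)=1.$$

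## 3 Sharp thresholds

We first show where this implication stops (Section 3.1), then that it extends up to that point (Section 3.2). We next examine the behavior near the thresholds (Section 3.3) and other measures of dependence (Section 3.4).

### 3.1 Dependence that dichotomies miss

**Theorem 1.** *For all $k\ge0$ and $m\ge3$, there is a collection $X$ of $(k+1)m^2$ binary variables such that*
$$\delta_a(X)\ge\theta_k\Big(1-\frac1{m-1}\Big)^{k+1}\ \text{ for every } a,\qquad\text{and}\qquad\omega_k(X)\le\frac{k+1}{\sqrt m}.$$

The proof is in Appendix A. For instance, for $k=0$, the variables are the cells of an $m\times m$ table. One row is chosen at random, two random cells of that row are set to 1, and all other cells are 0. With $m=10^4$, every dichotomy holds with probability at least $0.4999$, while mutual independence holds with probability at most $0.01$.

### 3.2 Relating dichotomic and mutual agreement

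**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every $X$, every $k\ge0$ and every $0<\eta\le1/2$.*

*(a) If $\bar\delta(X)\ge\theta_k+\eta$, then $\omega_k(X)\ge\eta^{C\ln(k+2)}$.*

*(b) If $\bar\delta(X)\ge\eta$ and $k\ge C\ln(1/\eta)$, then $\omega_k(X)\ge\eta^{C}$.*

The proof occupies Section 4. In words, each halving of the dichotomic agreement costs one coordinate, and by Theorem 1 this cost is unavoidable. For instance, an average agreement of $0.26$ guarantees, with a probability bounded below by an absolute constant, a match with independent variables on all coordinates but one. An agreement of $0.24$ does not, even when it holds for every dichotomy.

The law of $Y$ cannot in general be the product of the marginals of $X$. If $X$ consists of $n$ copies of one fair bit, the constant $Y=0$ agrees with $X$ half of the time, whereas the product of the marginals achieves only $2^{1-n}$.

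### 3.3 Behavior near the thresholds

The factor $\ln(k+2)$ in Theorem 2(a) is necessary.

**Theorem 3.** *Let $k\ge2$ and $\ell=\lfloor\log_2(k+2)\rfloor$. There is a constant $C_k$ such that, for arbitrarily small $\eta>0$, some $X$ satisfies*
$$\bar\delta(X)\ge\theta_k+\eta\qquad\text{and}\qquad\omega_k(X)\le C_k\,\eta^{\ell/2}.$$

The proof is in Appendix B. The best exponent of $\eta$ at the threshold $\theta_k$ is therefore of order $\ln k$.

### 3.4 Other measures of dependence

Let $\bar I(X)$ be the average over $a$ of the mutual information between $X_a$ and $X_{\bar a}$, in nats. This mutual information is the quantity underlying the tests of Marrelec and Giron. Let also
$$f_a(X)=\max_Q\Big(\sum_x\sqrt{P(x)Q(x)}\Big)^2,$$
where $Q$ factorizes across $a\mid\bar a$, and let $\bar f(X)$ be its average.

**Corollary 1.** *Theorem 2 remains true with $\bar f$ in place of $\bar\delta$. Moreover, for an absolute constant $C$,*
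$$\omega_0(X)\ge e^{-C(\bar I(X)+1)}.$$

Mutual information thus has no threshold: any bound on its average forces some mutual agreement, whatever $n$ is. The exponential form cannot be improved, since two equal uniform variables have $\omega_0\le e^{-\bar I}$ by Equation (5) of Appendix B.

The first statement connects with the product test. Its acceptance probability on $\sqrt P$ is the average over $a$ of $\sum_j\sigma_j^4$, where $\sigma_1\ge\sigma_2\ge\dots$ are the singular values of the matrix $(\sqrt{P(x_a,x_{\bar a})})$. We have $\sum_j\sigma_j^2=1$ and, the entries being nonnegative, $\sigma_1^2=f_a\ge\delta_a^2$. The acceptance probability therefore lies between $\bar\delta^{\,4}$ and $\bar f$. For nonnegative vectors, Corollary 1 draws a conclusion from any positive acceptance probability, including those below $1/2$.

## 4 Constructing the independent variables

The proof of Theorem 2 has three stages. We turn a small excess over the threshold into a constant factor (Section 4.1). We show that each variable can be predicted from the other side of a random dichotomy, with at most $k$ exceptions (Section 4.2). We then freeze these predictions to obtain a product law (Section 4.3). Section 4.4 assembles the pieces.

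All quantities in Theorem 2 and Corollary 1 are continuous in $P$. After enlarging $C$ slightly, we may therefore assume that $P(x)>0$ for all $x$. We do so in this section and in Appendices C to F, and we write $\theta=\theta_k$.

### 4.1 Moving away from the threshold

We work with the log-likelihood ratio
$$\imath_a(x)=\ln\frac{P(x)}{P^a(x)}.$$

**Proposition 1.** *For all $a$ and $t>0$,*
$$\delta_a(X)\le\Pr(\imath_a(X)\le3t)+3e^{-t},\qquad f_a(X)\le\Pr(\imath_a(X)\le3t)+6e^{-t/2}.$$

*Proof.* Let $Q$ factorize across $a\mid\bar a$. If $\imath_a(x)>3t$, then one of the ratios $P(x)/Q(x)$, $Q(x_a)/P(x_a)$ and $Q(x_{\bar a})/P(x_{\bar a})$ exceeds $e^t$. The first event has $Q$-probability at most $e^{-t}$. The other two each have $P$-probability at most $e^{-t}$. This proves the first inequality.

The Cauchy–Schwarz inequality on each of these events and on $\{\imath_a\le3t\}$ gives $\sqrt{f_a}\le\sqrt{\Pr(\imath_a(X)\le3t)}+3e^{-t/2}$. Both square roots are at most 1, and the second inequality follows. $\square$

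We can thus start from the assumption that, for some $K\ge k+1$,
$$\Pr(\imath_A(X)\le K)\ge\theta+e^{-K}.\tag{1}$$

**Proposition 2.** *Under (1), the set*
$$G=\Big\{x:\ \Pr(\imath_A(x)\le42K)\ge\tfrac{17}{16}\theta\Big\}$$
*satisfies $P(G)\ge e^{-K}/4$.*

The proof is in Appendix C. The idea is that the subsets $a$ with small $\imath_a(x)$ are nearly closed under symmetric difference. A family that is exactly closed is a subgroup, so its density cannot lie strictly between $\theta$ and $2\theta$.

### 4.2 Predicting across a dichotomy

Fix $x$ and $a$. For each $i$, consider two conditional laws of $X_i$ under $P$:

- $p_i$ conditions on $X_j=x_j$ for the indices $j<i$ on the same side of $a\mid\bar a$ as $i$;
- $q_i$ conditions on $X_j=x_j$ for the indices $j<i$ on the other side.

Then $P^a(x)=\prod_ip_i(x_i)$. Set
$$s_i=\ln\frac{q_i(x_i)}{p_i(x_i)},\qquad L=\{i:s_i<-1\},\qquad U=\sum_{i:\,s_i>1}s_i.$$
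The set $L$ contains the coordinates that the other side predicts poorly. The sequence $(s_i)$ has two complementary properties.

**(P1)** For fixed $a$ and $x$ drawn from $P^a$, the laws $p_i$ and $q_i$ are determined by $x_1,\dots,x_{i-1}$. Given these values, $x_i$ has law $p_i$, so $e^{s_i}$ has conditional mean 1.

**(P2)** For fixed $x$ and $a=A$, the modulus $|s_i|$ is determined by $A\cap[i-1]$. Given this set, $s_i$ is equally likely to be $|s_i|$ or $-|s_i|$. Indeed, moving $i$ to the other side exchanges $p_i$ and $q_i$.

Let $E_i$ be the set of symbols $y$ with $q_i(y)<e^{-1}p_i(y)$, so that $i\in L$ exactly when $x_i\in E_i$. Put $\varepsilon_i=p_i(E_i)$. For $J\subseteq L$, define
$$w_J=\prod_{i\in J}\frac{p_i(x_i)}2\ \prod_{i\notin J}\Big(1-\frac{\varepsilon_i}2\Big)q_i(x_i).\tag{2}$$
This weight uses the prediction of the other side everywhere except on $J$.

**Proposition 3.** *There is an absolute constant $C_0\ge4$ with the following property. Let $T\ge1$ and $B=C_0T$. Call $(x,a)$ regular if $\imath_a(x)\le T$, $|L|+U\le B$, and*
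$$w_J\ge P(x)\exp\Big(-5B-\sum_{i\in L\setminus J}|s_i|\Big)\quad\text{for all }J\subseteq L.\tag{3}$$
*Then $\Pr\big(\imath_A(X)\le T\text{ and }(X,A)\text{ is not regular}\big)\le4e^{-T}$.*

The proof is in Appendix D. It remains to control the sum in (3) when $J$ has at most $k$ elements. Let
$$D=\min_{J\subseteq L,\ |J|\le k}\ \sum_{i\in L\setminus J}|s_i|.$$

**Proposition 4.** *For every fixed $x$ and every $B\ge1$, with $a=A$,*
$$\Pr\big(U\le B\text{ and }D>30B\ln(k+2)\big)\le\tfrac{33}{32}\theta.$$

The proof is in Appendix E. The main term $\theta$ is the probability that $k+1$ very large values of $|s_i|$ all receive a negative sign.

### 4.3 From predictions to a coupling

**Proposition 5.** *Let $M\ge1$ and $\rho>0$. Assume that, with probability at least $\rho$, the pair $(x,a)=(X,A)$ satisfies both $P(x)\le MP^a(x)$ and $P(x)\le Mw_J$ for some $J\subseteq L$ with $|J|\le k$. Then*
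$$\omega_k(X)\ge\Big(\frac{\rho}{6(k+1)M}\Big)^5.$$

The proof is in Appendix F. Once $x_a$ is fixed, the predictions $q_i$ for $i\in\bar a$ form a product law. Because the two sides are partly independent, a single value of $x_a$ serves many values of $x_{\bar a}$, and conversely.

### 4.4 Completing the proof

We first show that, for an absolute constant $C_1$, Assumption (1) with $K\ge k+1$ implies
$$\omega_k(X)\ge(k+2)^{-C_1K}.\tag{4}$$
Take $T=42K$ and $B=C_0T$. The event $\{X\in G,\ \imath_A(X)\le T\}$ has probability at least $\frac{17}{16}\theta P(G)$. Remove from it the event of Proposition 4, applied to each $x\in G$, and the event of Proposition 3. Since $\theta\ge e^{-K}$ and $K\ge1$, what remains has probability at least
$$\frac{\theta P(G)}{32}-4e^{-T}\ \ge\ \frac{e^{-2K}}{128}-4e^{-42K}\ \ge\ e^{-T}.$$
On the remaining event, $(X,A)$ is regular and $D\le30B\ln(k+2)$. Proposition 5 with $\rho=e^{-T}$ and $M=e^{5B}(k+2)^{30B}$ gives (4).

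*Proof of Theorem 2.* For (a), let $k'=\min\{k,\lceil\log_2(1/\eta)\rceil\}$, so that $\bar\delta\ge\theta_{k'}+\eta/2$. Take $t=\ln(12/\eta)$ and $K=3t$. Then $k'+1\le K\le14\ln(1/\eta)$, and Proposition 1 gives
$$\Pr(\imath_A(X)\le K)\ge\theta_{k'}+\eta/4\ge\theta_{k'}+e^{-K}.$$
Applying (4) with $k'$, we get $\omega_k\ge\omega_{k'}\ge(k+2)^{-14C_1\ln(1/\eta)}$, which is (a).

For (b), keep the same $t$ and take $T=3t$ and $B=C_0T$. By Proposition 1, $\Pr(\imath_A(X)\le T)\ge3\eta/4\ge5e^{-T}$. By Proposition 3, $(X,A)$ is regular with probability at least $e^{-T}$. Apply Proposition 5 with $J=L$, $M=e^{5B}$, and $\lfloor B\rfloor$ in place of $k$. Since $B\le14C_0\ln(1/\eta)$, this proves (b). $\square$

*Proof of Corollary 1.* For $\bar f$, repeat the previous proof with $t=2\ln(24/\eta)$ and the second inequality of Proposition 1. Only the constants change.

For $\bar I$, note that $\imath_A(X)$ has mean $\bar I$. Its negative part has mean at most $\mathbb E\,e^{-\imath_A(X)}=1$, so its positive part has mean at most $\bar I+1$. Markov's inequality gives $\Pr(\imath_A(X)\le K)\ge3/4$ for $K=4(\bar I+1)$. Hence (1) holds with $k=0$, and (4) concludes. $\square$

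## 5 Discussion

We determined the range in which dichotomies carry information about mutual independence, uniformly in the number of variables. The exact theorem of Marrelec and Giron extends to every level of agreement above $1/2$ and to no level below it. For smaller agreement $\delta$, it survives up to about $\log_2(1/\delta)$ coordinates, with a transition at each power of $1/2$.

The obstruction is a strong dependence between two variables whose identity changes from one outcome to the next. Any fixed dichotomy separates such a pair only about half of the time. A bounded measure of dependence then sees only half of the effect. Mutual information is unbounded, and Corollary 1 shows that it does not have this limitation. This supports its use in dichotomic procedures outside the Gaussian case.

Some questions remain open. Our constants are large, and we have not found the best exponent of $\eta$ for $k=0$. Theorem 3 concerns the average agreement, so the exponent could be smaller when every dichotomy is above the threshold. Our proof uses conditional probabilities and does not cover vectors with signed or complex entries. Finally, the results concern the law of $X$ and say nothing about estimating the agreements from a sample.

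## Appendix A. Proof of Theorem 1

We start with $k=0$. Let $X$ be uniform over the binary $m\times m$ tables that have exactly two ones, located in the same row.

*Dichotomic agreement.* Fix a set $a$ of cells. Let $\alpha$ be the probability that both ones lie in $a$, and $\beta$ the probability that both lie in $\bar a$. In each row, $a$ separates at most $m^2/4$ of the $m(m-1)/2$ pairs, so
$$\alpha+\beta\ge\frac12\Big(1-\frac1{m-1}\Big)>0.$$

Put $p=\sqrt\alpha/(\sqrt\alpha+\sqrt\beta)$. With probability $p$, draw $Y_a$ from the law of $X_a$ given that both ones lie in $a$; otherwise set $Y_a=0$. Define $Y_{\bar a}$ independently in the same way, with $1-p$ in place of $p$.

On the tables whose two ones lie on the same side, the law of $Y$ equals $\lambda P$, where $\lambda=(\sqrt\alpha+\sqrt\beta)^{-2}$. Since $\lambda(\alpha+\beta)\ge1/2$,
$$\delta_a(X)\ge\min\{1,\lambda\}(\alpha+\beta)\ge\frac12\Big(1-\frac1{m-1}\Big).$$

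*Mutual agreement.* Let $Q$ be a product law. By continuity, assume that no cell is deterministic. Let $z$ be the probability of the zero table. Let $O_r$ be the sum of the odds $Q(Y_i=1)/Q(Y_i=0)$ over the cells of row $r$.

The probability $y_r$ of having exactly two ones, both in row $r$, is at most $zO_r^2/2$. For $r<r'$, the probability of having exactly two ones, one in each of these rows, is $zO_rO_{r'}\ge2\sqrt{y_ry_{r'}}$. All these events are disjoint, so $(\sum_r\sqrt{y_r})^2\le1$. Therefore
$$\sum_x\min\{P(x),Q(x)\}\le\sum_r\min\Big\{\frac1m,y_r\Big\}\le\sum_r\sqrt{\frac{y_r}m}\le\frac1{\sqrt m}.$$

*General $k$.* Take $k+1$ independent tables. Coupling each of them independently multiplies the lower bounds on $\delta_a$. If $d(X,Y)\le k$, then at least one table is matched exactly, and a union bound gives $\omega_k\le(k+1)/\sqrt m$. $\square$

## Appendix B. Proof of Theorem 3

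For any two laws $Q,Q'$ on the same set and any $c>0$, the Cauchy–Schwarz inequality gives
$$\sum_u\min\{c,\,Q(u)Q'(u)\}\le\sum_u\sqrt{c\,Q(u)Q'(u)}\le\sqrt c.\tag{5}$$

Let $R\ge2$ be an integer and $m=k+\ell-1$. Take $k+1$ pairs of variables of a first kind and $m$ further pairs of a second kind. We define two laws.

- Under $P_0$, each pair of the first kind consists of two copies of a uniform element of $[R^\ell]$, independently across pairs. The other variables are 0.
- Under $P_1$, each pair of the second kind consists of two copies of a uniform element of $[R]$, independently across pairs. The other variables are 0.

Let $X$ have law $P=(1-1/R)P_0+P_1/R$.

If $a$ splits no pair of the first kind, then $P_0$ factorizes across $a\mid\bar a$ and $\delta_a\ge1-1/R$. This happens with probability $\theta_k$. If $a$ splits at most one pair of the second kind, then $P_1^a\ge P_1/R$ and $\delta_a\ge1/R$. This happens independently, with probability
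$$(m+1)2^{-m}\ge(k+2)\,2^{2-\ell}\,\theta_k\ge4\theta_k.$$
Hence
$$\bar\delta(X)\ge\theta_k\Big(1-\frac1R\Big)+(1-\theta_k)\frac{4\theta_k}R\ge\theta_k+\eta,\qquad\text{where }\eta=\frac{\theta_k}R.$$

Now let $Y$ have independent components, and suppose that $d(X,Y)\le k$.

If $X$ comes from $P_0$, some pair of the first kind is matched exactly. For a given pair, (5) with $c=R^{-\ell}$ bounds the probability of this event by $R^{-\ell/2}$.

If $X$ comes from $P_1$, at least $m-k=\ell-1$ pairs of the second kind are matched exactly. For a given set of $\ell-1$ pairs, apply (5) to the laws under $Y$ of their first members and of their second members, with $c=R^{-1}R^{-(\ell-1)}$. The bound is again $R^{-\ell/2}$.

Thus $\omega_k(X)\le(k+1+2^m)R^{-\ell/2}=C_k\eta^{\ell/2}$, where $C_k$ does not depend on $R$. $\square$

## Appendix C. Proof of Proposition 2

We write $b+c$ for the symmetric difference of two subsets of $N$, and $\nu$ for the uniform probability on the resulting group.

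**Lemma 1.** *For all $b,c\subseteq N$ and $t>0$,*
$$\Pr\big(\imath_{b+c}(X)>\imath_b(X)+\imath_c(X)+4t\big)\le e^{-t}.$$

*Proof.* Number the sets $b\cap c$, $b\setminus c$, $c\setminus b$ and $N\setminus(b\cup c)$ from 1 to 4. Write $P_{12}$ for the marginal probability of $X$ on the union of sets 1 and 2, and so on. Then
$$e^{\imath_{b+c}-\imath_b-\imath_c}=\frac{P_{12}P_{34}P_{13}P_{24}}{P_{1234}P_{23}P_{14}}=\frac{P_2P_3}{P_{23}}\cdot\frac{P_{12}P_{24}}{P_2P_{124}}\cdot\frac{P_{13}P_{34}}{P_3P_{134}}\cdot\frac{P_{124}P_{134}}{P_{14}P_{1234}}.$$
Each of the four factors has mean 1 under $P$. By Hölder's inequality, the fourth root of their product has mean at most 1. Markov's inequality concludes. $\square$

The second half of the next proof is the classical argument for sets whose doubling is below $3/2$ (Freiman, 1973).

**Lemma 2.** *If $\nu(\mathcal A)>\theta$, then the family $\mathcal S=\{c:\nu(\mathcal A\cup(\mathcal A+c))<\frac98\theta\}$ satisfies $\nu(\mathcal S)\le\theta$.*

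*Proof.* Suppose that $\nu(\mathcal S)>\theta$. Then $\alpha=\nu(\mathcal A)<\frac98\theta$. The function $\phi(c)=\nu(\mathcal A\setminus(\mathcal A+c))$ satisfies $\phi(c+c')\le\phi(c)+\phi(c')$, and $\phi<\alpha/8$ on $\mathcal S$. Hence $\nu(\mathcal A\cap(\mathcal A+h))>3\alpha/4$ for every $h$ in $\mathcal H=\mathcal S+\mathcal S$. The average of this quantity over all $h\subseteq N$ is $\alpha^2$, so
$$\theta<\nu(\mathcal S)\le\nu(\mathcal H)\le\tfrac43\alpha<\tfrac32\theta.$$

Let $h=c+c'$ with $c,c'\in\mathcal S$. Both $\mathcal S+c$ and $\mathcal S+c'$ lie in $\mathcal H$, so
$$\nu(\mathcal S\cap(\mathcal S+h))\ge2\nu(\mathcal S)-\nu(\mathcal H)>\nu(\mathcal S)/2.$$
For $h,h'\in\mathcal H$, the families $\mathcal S+h$ and $\mathcal S+h'$ therefore intersect, which means that $h+h'\in\mathcal H$. So $\mathcal H$ is a subgroup and $\nu(\mathcal H)$ is a power of $1/2$. This contradicts $\theta<\nu(\mathcal H)<\frac32\theta$. $\square$

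We now prove the proposition. Put $\gamma=e^{-K}\le\theta$ and $\mathcal A_x=\{a:\imath_a(x)\le K\}$. By (1), the set $G'=\{x:\nu(\mathcal A_x)\ge\theta+\gamma/2\}$ has $P(G')\ge\gamma/2$.

Call a pair $(a,b)$ *defective* at $x$ if $\imath_a(x)>\imath_b(x)+\imath_{a+b}(x)+40K$. Let $\xi(x)$ be the fraction of pairs that are defective. Lemma 1 gives $\mathbb E\,\xi(X)\le\gamma^{10}$.

Let $x\in G'\setminus G$, and let $\mathcal S$ be the family of Lemma 2 for $\mathcal A_x$. A fraction at least $\theta\gamma/2$ of all pairs $(b,b')$ satisfy $b,b'\in\mathcal A_x$ and $b+b'\notin\mathcal S$. For such a pair, $(\mathcal A_x+b)\cup(\mathcal A_x+b')$ has measure at least $\frac98\theta$. Since $x\notin G$, the members $a$ of this union with $\imath_a(x)>42K$ have measure at least $\theta/16$. For each of them, $(a,b)$ or $(a,b')$ is defective. Counting triples $(a,b,b')$ gives
$$2\xi(x)\ge\frac{\theta\gamma}2\cdot\frac\theta{16}\ge\frac{\gamma^3}{32}.$$

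By Markov's inequality, $P(G'\setminus G)\le64\gamma^7\le\gamma/4$, because $\gamma\le1/e$. Hence $P(G)\ge\gamma/4$. $\square$

## Appendix D. Proof of Proposition 3

The comparison of the two predictions is in the spirit of the theory of tangent sequences (Kwapień and Woyczyński, 1992). The variable $Z_4$ below is the usual exponential supermartingale for conditionally symmetric increments (de la Peña, 1999).

With $r_i=e^{s_i}$, define
$$Z_1=\prod_i\frac{3+r_i}4,\qquad Z_2=\frac{2^{-|L|}}{\prod_i(1-\varepsilon_i/2)},$$
$$Z_3=\prod_i\frac{3+r_i}{2(1+r_i)},\qquad Z_4=\prod_{i:\,|s_i|\le1}e^{-s_i-s_i^2/2}.$$

By (P1), $Z_1$ and $Z_2$ have mean 1 under $P^a$, for every $a$. Since $P\le e^TP^a$ wherever $\imath_a\le T$,
$$\Pr\big(\imath_A(X)\le T,\ Z_j>e^{2T}\big)\le e^{-T}\qquad(j=1,2).$$

By (P2), $Z_3$ and $Z_4$ have mean at most 1 over $A$, for every $x$. For $Z_3$, the values of $(3+r)/(2+2r)$ at $r$ and $1/r$ add up to 2. For $Z_4$, we use $\cosh s\le e^{s^2/2}$. The displayed bound therefore holds for $j=3,4$ as well.

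It remains to show that $(x,a)$ is regular when $\imath_a(x)\le T$ and all four variables are at most $e^{2T}$. We have
$$\ln(Z_1Z_3)=\sum_i\chi(s_i),\qquad\chi(s)=\ln\Big(1+\frac{(e^s-1)^2}{8(e^s+1)}\Big).$$
The function $\chi$ is continuous and positive away from 0. It is equivalent to $s^2/16$ at 0 and to $s$ at $+\infty$, and it tends to $\ln(9/8)$ at $-\infty$. Hence there is an absolute constant $0<c\le1$ such that
$$\chi(s)\ge cs^2\ \ (|s|\le1),\qquad\chi(s)\ge c\ \ (s<-1),\qquad\chi(s)\ge cs\ \ (s>1).$$

Take $C_0=4/c$. From $\ln(Z_1Z_3)\le4T$ we obtain
$$\sum_{i:\,|s_i|\le1}s_i^2+|L|+U\le B.$$
As $2T\le B/2$, the bounds on $Z_2$ and $Z_4$ then give
$$\prod_i(1-\varepsilon_i/2)\ge e^{-2B},\qquad\sum_{i:\,|s_i|\le1}s_i\ge-B.$$
For $J\subseteq L$, it follows that
$$\frac{w_J}{P^a(x)}=2^{-|J|}\prod_{i\notin J}\Big(1-\frac{\varepsilon_i}2\Big)e^{s_i}\ge\exp\Big(-4B-\sum_{i\in L\setminus J}|s_i|\Big).$$
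Since $P^a(x)\ge e^{-T}P(x)\ge e^{-B}P(x)$, this proves (3). $\square$

## Appendix E. Proof of Proposition 4

We only use (P2). On the event under study $D>0$, so $|L|\ge k+1$. Let $\tau$ be the $(k+1)$th largest of the values $|s_i|$, $i\in L$.

*Case $\tau>B$.* At least $k+1$ indices satisfy $|s_i|>B$. Since $U\le B$ and $B\ge1$, all such indices have $s_i<0$. Whether $|s_i|>B$ is known before the sign of $s_i$ is drawn. So the probability that $k+1$ such indices occur and the first $k+1$ all receive a negative sign is at most $\theta$.

*Case $\tau\le B$.* Put $\epsilon=1/(k+2)$. For $t>0$, let $y_i=\min\{|s_i|/t,1\}$ and
$$W_t=\prod_{i:\,s_i<-1}(2-\epsilon)^{y_i}\prod_{i:\,s_i>1}\epsilon^{y_i}.$$
For $0\le y\le1$, concavity of $u\mapsto u^y$ gives $(2-\epsilon)^y+\epsilon^y\le2$. Hence $\mathbb E\,W_t\le1$ for each fixed $t$.

Let $t$ be the smallest multiple of $B/(k+1)$ that is at least $\tau$. It takes one of $k+1$ values, all at most $B$. We have
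$$\sum_{i\in L}\min\{|s_i|,t\}\ge k\tau+D\ge kt+D-B,\qquad\sum_{i:\,s_i>1}y_i\le\frac Bt.$$
Moreover, $2-\epsilon\ge3/2$ and $(2-\epsilon)^k\ge2^k(1-k\epsilon/2)\ge2^{k-1}$. Therefore
$$W_t\ge2^{k-1}\Big[\epsilon\,(3/2)^{D/B-1}\Big]^{B/t}.$$
Since $D/B>30\ln(k+2)$ and $30\ln(3/2)>12$, the bracket is at least $\frac23(k+2)^{11}\ge(k+2)^{10}$. As $B/t\ge1$, we get $W_t\ge2^{k-1}(k+2)^{10}$.

By Markov's inequality and a union bound over $t$, this case has probability at most
$$(k+1)\,2^{1-k}(k+2)^{-10}\le4\theta\,(k+2)^{-9}\le\theta/32.$$
Adding the two cases proves the proposition. $\square$

## Appendix F. Proof of Proposition 5

Fix a value $a$ of $A$ for which the assumption holds with probability at least $\rho$ over $X$. Write $x=(u,v)$, with $u=x_a$ and $v=x_{\bar a}$.

*Step 1: generating one side from the other.* Given $u$, the laws $q_i$ for $i\in\bar a$ are fixed. Draw independent variables $Y_i$ with these laws. Then build $X'_i$ for $i\in\bar a$ in increasing order, computing $p_i$, $E_i$ and $\varepsilon_i$ from $u$ and from the values $X'_j$ already built:

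- with probability $\varepsilon_i/2$, *overwrite*, that is, draw $X'_i$ from $p_i$ conditioned on $E_i$;
- otherwise, set $X'_i=Y_i$.

Let $F_j(v\mid u)$ be the probability that this process outputs $v$ with at most $j$ overwrites. Define $F'_j(u\mid v)$ by exchanging the two sides.

For $J\subseteq L$, the factors of (2) indexed by $\bar a$ multiply to the probability that the first process outputs $v$ and overwrites exactly $J\cap\bar a$. The same holds on the other side. So, if $|J|\le k$ and $j=|J\cap\bar a|$, then $w_J\le F_j(v\mid u)F'_{k-j}(u\mid v)$.

By the pigeonhole principle, there are one value of $j$ and a set $S_0$ of probability at least $\sigma=\rho/(k+1)$ on which
$$P(u,v)\le MP(u)P(v),\qquad P(u,v)\le MF(v\mid u)F'(u\mid v),\tag{6}$$
where $F=F_j$ and $F'=F'_{k-j}$.

*Step 2: freezing the inputs.* This step counts paths of length three, as in proofs of the Balog–Szemerédi–Gowers theorem (Sudakov et al., 2005).

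Since $\sum_vF(v\mid u)\le1$, the event $F(v\mid u)>(4/\sigma)P(v\mid u)$ has probability at most $\sigma/4$. The same holds for $F'$. Removing both events from $S_0$ leaves a set $S_1$ with $P(S_1)\ge\sigma/2$. On $S_1$, the second inequality of (6) gives
$$F(v\mid u)\ge\frac\sigma{4M}P(v),\qquad F'(u\mid v)\ge\frac\sigma{4M}P(u).\tag{7}$$

Remove from $S_1$ the points $(u,v)$ with $P(S_1\mid u)<\sigma/8$ or $P(S_1\mid v)<\sigma/8$. This leaves a set $S_2$ with $P(S_2)\ge\sigma/4$.

Draw $u_0$ and $v_0$ independently from the two marginals of $P$. For $(u,v)\in S_2$, the first inequality of (6) gives
$$\Pr\big((u_0,v)\in S_1\big)\ge\frac{P(S_1\mid v)}M\ge\frac\sigma{8M},$$
and likewise for $(u,v_0)$. We can therefore fix $u_0$ and $v_0$ so that the set
$$S_3=\{(u,v)\in S_2:\ (u_0,v)\in S_1,\ (u,v_0)\in S_1\}$$
has probability at least $(\sigma/4)(\sigma/(8M))^2$. On $S_3$, (7) and (6) yield
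$$F(v\mid u_0)F'(u\mid v_0)\ge\frac{\sigma^2}{16M^3}P(u,v).$$

*Step 3: the coupling.* Run the two processes of Step 1 independently, with inputs $u_0$ and $v_0$. They produce a vector $Y$ with mutually independent components and a vector $X'$ such that
$$\Pr\big(X'=(u,v),\ d(X',Y)\le k\big)\ge F(v\mid u_0)F'(u\mid v_0).$$
Let $X''$ equal $X'$ when $d(X',Y)\le k$, and a dummy symbol otherwise. Couple $X$ maximally with $X''$. Then
$$\Pr(d(X,Y)\le k)\ge\Pr(X=X'')\ge\frac{\sigma^2}{16M^3}P(S_3)\ge\frac{\sigma^5}{4096M^5}\ge\Big(\frac\sigma{6M}\Big)^5.\qquad\square$$
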